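# How Many Networks Are Needed to Discover a Common Structure? Sharp Sample Sizes for Collections of Sparse Bipartite Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ecological networks are sparse, and they are analysed jointly in the hope of finding structure that no single network shows. We determine how large the collection must be. Take two bipartite block models with bounded mean degree and of order $n$ nodes. Let $k$ be the least number of independent cycles in a connected motif whose densities under the two models differ. If $k=0$, one network tells them apart. If $k\ge1$ and both models lie strictly below their information-theoretic detection threshold, we prove that their squared Hellinger distance has exact order $n^{1-k}$. Thus $M$ independent networks separate them if and only if $M/n^{k-1}\to\infty$. For degree-regular models and $k\geq 2$ we also find the leading constant. Every value of $k$ occurs, and models with $Q_1\times Q_2$ blocks can require order $n^{Q_1+Q_2-3}$ networks. What a collection reveals therefore changes at every integer power of $n$, and motif counts attain each threshold.

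## 1 Introduction

**Context.** Lacoste, Barbillon and Donnet (2025) model a collection of bipartite networks, with no correspondence between nodes, as independent draws from a shared block model, the colBiSBM. They use it to estimate a finer structure than separate fits give, to decide whether networks have a structure in common, and to split a collection into homogeneous groups. Their evidence for the benefit of pooling is numerical.

Their four British pollination networks have mean degrees between 3 and 5. At bounded degree, a weak block structure cannot be learned from one network, however large (Mossel, Neeman and Sly, 2015). This is the regime in which a collection is most needed. We ask what $M$ networks of size $n$ can reveal there.

**Our contribution.** The answer is governed by the number of independent cycles in a motif. Below the detection threshold, it is as follows.

| Number of networks | Motif densities that can be learned |
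|---|---|
| $M=O(1)$ | trees |
| $1\ll M=O(n)$ | motifs with at most one cycle |
| $n^{j-1}\ll M=O(n^j)$ | motifs with at most $j$ independent cycles |

In each row, no procedure can consistently separate two models that agree on the listed densities. The result holds for any numbers of blocks, any positive proportions and any positive connectivity matrix. It covers the whole region strictly below the threshold, with no symmetry, convexity or second moment assumption.

That motif counts achieve these sample sizes is elementary. The difficulty is to show that nothing does better. The usual second moment method compares a model with a reference that has independent edges. Here both models stay at a constant distance from that reference while being polynomially close to each other. Comparing them requires dividing by a likelihood ratio, and hence controlling its lower tail beyond every polynomial order. We do this with $m$ posterior samples, which have $\binom m2$ overlaps but cost only $m$ powers of the likelihood ratio (Lemma 6).

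**Related work.** For one network, contiguity with the Erdős–Rényi model was proved by Mossel, Neeman and Sly (2015) and, under a second moment condition, by Banks et al. (2016). Coja-Oghlan et al. (2018) reach the condensation threshold for models satisfying a convexity-type condition. Bollobás and Riordan (2011) ask when different kernels give essentially the same sparse graph. Contiguity alone does not say how many independent copies separate two laws.

The closest results on collections are those of Dan (2026) and Le Minh (2027). Dan shows that order $t^{-3}$ unaligned graphs separate a planted partition with signal-to-noise ratio $t<1$ from an Erdős–Rényi graph, and order $t^{-4}$ when the triangle signal cancels. Le Minh obtains a mean squared error of order $1/M$ for a parameter of a contextual block model below its threshold. Both use cycle statistics, and in both the required number of networks does not grow with $n$. This corresponds to the second row of the table. We know of no earlier result on the later rows.

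Motif counts were used for estimation by Bickel, Chen and Levina (2011) and for samples of networks by Maugis et al. (2020). The principle that the first differing invariant fixes the sample size is familiar from orbit recovery (Bandeira et al., 2023). There the signal tends to zero, whereas here it is fixed and the dimension grows. Other borrowed techniques are credited where they are used.

**Outline.** Section 2 gives the model and an example. Section 3 states the main theorem. Section 4 draws its consequences for testing, estimation and partitioning, and Section 5 discusses its scope. The main proofs are in Appendices A to C.

## 2 Model and motivating example

### 2.1 A collection of sparse biSBMs

A *structure* is a triple $\theta=(\pi,\rho,\alpha)$. Here $\pi$ and $\rho$ are probability vectors of lengths $Q_1$ and $Q_2$, $\alpha$ is a $Q_1\times Q_2$ matrix, and all entries are positive. A network has $n_1$ rows and $n_2$ columns, with $n_1/n\to\gamma_1$ and $n_2/n\to\gamma_2$ in $(0,\infty)$. The blocks $Z_i\sim\pi$ and $W_j\sim\rho$ are independent. Given the blocks, the entries are independent and
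$$X_{ij}\sim\mathrm{Bernoulli}(\alpha_{Z_iW_j}/n).$$
Write $P^n_\theta$ for the law of $X$. A collection consists of $M=M_n$ independent draws from $P_\theta^n$. This is the iid-colBiSBM at bounded mean degree. We call $\theta$ *degree-regular* if the vectors $\alpha\rho$ and $\pi^\top\alpha$ are constant.

### 2.2 Two structures that look alike

Take $n_1=n_2=n$, $\pi=\rho=(1/3,2/3)$ and
$$\alpha^+=\begin{pmatrix}4&2.5\\2.5&3.25\end{pmatrix},\qquad \alpha^-=\begin{pmatrix}2&3.5\\3.5&2.75\end{pmatrix}.$$
Every node has mean degree 3. The first structure is assortative and the second is disassortative. Our results show that telling them apart consistently requires $M/n\to\infty$. The collection must contain many more networks than each network has species.

### 2.3 Motifs and the separation index

A *motif* $F$ is a finite connected simple bipartite graph with $v_1(F)$ row vertices, $v_2(F)$ column vertices and $e(F)$ edges. Put $v=v_1+v_2$. The number of independent cycles of $F$ is $\operatorname{cyc}(F)=e(F)-v(F)+1$. Define its density and its intensity by
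$$t(F,\theta)=\mathbb E\prod_{ij\in F}\alpha_{Z_iW_j},\qquad \lambda_\theta(F)=\frac{\gamma_1^{v_1(F)}\gamma_2^{v_2(F)}}{\operatorname{aut}(F)}\,t(F,\theta),$$
where automorphisms preserve the two sides. The number $N_F$ of copies of $F$ in $X$, not necessarily induced, satisfies
$$\mathbb E N_F\sim\lambda_\theta(F)\,n^{1-\operatorname{cyc}(F)}.\tag{1}$$

The *separation index* of two structures, which may have different numbers of blocks, is
$$k(\theta,\theta')=\min\{\operatorname{cyc}(F):t(F,\theta)\ne t(F,\theta')\}.$$
If it is infinite, then $P^n_\theta=P^n_{\theta'}$ by inclusion–exclusion. A *$k$-skeleton* is a motif with $\operatorname{cyc}(F)=k$ and minimum degree at least two.

### 2.4 Quiet structures

Some differences between blocks show in degrees, in degrees of neighbours, and so on. The detection threshold concerns the remaining differences.

Put two blocks on the same side in the same *class* if every rooted tree has the same density when its root is placed in either block. A degree-regular structure has one row class and one column class. For a class $g$, let $\mu_g$ be the law of the block given the class. Let $\nu_g=\gamma_1\pi(g)$ or $\gamma_2\rho(g)$, according to the side.

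For a row class $g$ and a column class $h$, let $a_{gh}$ be the mean of $\alpha$ under $\mu_g\otimes\mu_h$. Write
$$\alpha_{xy}=a_{gh}\,w(x,y),\qquad w=1+B\qquad(x\in g,\ y\in h).$$
By Lemma 2, $B$ has mean zero in each variable within each class.

In the *revealed model*, the class of each node is fixed and known. There are $n_g$ nodes in class $g$, with $n_g/n\to\nu_g$, and their blocks are drawn independently from $\mu_g$. Let $\mathbb P_s$ be the law of the network with edge probabilities $s\alpha_{xy}/n$. Let $\mathbb P^0_s$ be its law with independent edges of probabilities $sa_{gh}/n$.

**Definition.** A structure is *quiet* if $\mathrm{KL}(\mathbb P_T\,\|\,\mathbb P^0_T)=o(n)$ for some $T>1$.

Adding a node changes the log-likelihood ratio by $O(1+\text{its degree})$, so the definition does not depend on the choice of $(n_g)$. For a degree-regular structure, $\mathbb P_s^0$ is an Erdős–Rényi law, and quietness is the usual condition of lying strictly below the information-theoretic, or condensation, threshold. The name follows the quiet planting of Krzakala and Zdeborová (2009).

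There are explicit bounds on the quiet region. Let $V_g\subset L^2(\mu_g)$ be the space of centred functions, and let $B_{gh}:V_h\to V_g$ be the operator with kernel $B$. Let $K_r$ be the block operator with blocks $a_{gh}\sqrt{\nu_g\nu_h}\,B_{gh}^{\otimes r}$. Then $\kappa=\|K_2\|$ is the Kesten–Stigum ratio. Put $\mu_{\min}=\min_{g}\min_{x\in g}\mu_g(x)$.

**Property 1.** *If $\kappa<\mu_{\min}^2$, the structure is quiet. If it is quiet, then $\kappa<1$.*

Both structures of Section 2.2 are quiet, since $\kappa=1/12<1/9$.

## 3 The information carried by one network

Let
$$\mathcal H_n^2=\sum_X\Big(\sqrt{P^n_\theta(X)}-\sqrt{P^n_{\theta'}(X)}\Big)^2\in[0,2]$$
be the squared Hellinger distance.

**Theorem 1.** *Let $k=k(\theta,\theta')<\infty$.*

1. *If $k=0$, then $\mathcal H_n^2\to2$.*
2. *If $k\ge1$ and both structures are quiet, then $\mathcal H_n^2\asymp n^{1-k}$ and $\limsup\mathcal H_n^2<2$.*
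3. *If moreover $k\ge2$ and the structures are degree-regular, then*
$$n^{k-1}\mathcal H_n^2\longrightarrow\Gamma=\sum_{k\text{-skeletons }F}\Big(\sqrt{\lambda_\theta(F)}-\sqrt{\lambda_{\theta'}(F)}\Big)^2\in(0,\infty),$$
*where the sum is over isomorphism types.*

In case 3, suppose that $M/n^{k-1}\to z$. The Hellinger affinity of the two collections then tends to $e^{-z\Gamma/2}$. This is exactly the affinity of independent Poisson counts, one for each skeleton, with means $z\lambda_\theta(F)$ or $z\lambda_{\theta'}(F)$.

Indices 0 and 1 are obtained by changing the density or the strength of the contrast. All higher indices occur too.

**Property 2.** *For all $Q_1,Q_2\ge2$ and every mean degree, there are two quiet degree-regular structures with $Q_1\times Q_2$ blocks, the same proportions, and separation index $Q_1+Q_2-2$.*

## 4 Statistical inference

### 4.1 Testing for a common structure

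**Corollary 1.** *Let $\theta,\theta'$ be quiet, with index $1\le k<\infty$. A test between them based on $M$ networks can have vanishing errors if and only if $M/n^{k-1}\to\infty$. In that case, counting one fixed motif suffices. If $M/n^{k-1}\to0$, no test is asymptotically better than guessing.*

*Proof.* The affinity of the two product laws is $(1-\mathcal H_n^2/2)^M$. Their total variation distance tends to 1 exactly when the affinity tends to 0, and to 0 exactly when it tends to 1. The claim about one motif follows from (1), Lemma 1 and Chebyshev's inequality. ∎

The same threshold governs whether two collections of $M$ networks share a structure, that is, the test of $(\theta,\theta)$ against $(\theta,\theta')$. The lower bound applies to every decision rule, including penalized likelihood criteria. For $k\ge2$ and fixed mean degree, $\mathcal H_n^2$ tends to zero, so larger networks carry less information about the difference.

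### 4.2 Estimating the shared structure

Let $\Theta$ be a compact set of structures with given numbers of blocks. For $j\ge0$, put $[\theta]_j=\{\theta'\in\Theta:k(\theta,\theta')>j\}$.

**Corollary 2.** *If $M/n^{j-1}\to\infty$, there is an estimator based on finitely many motif counts such that $\operatorname{dist}(\hat\theta,[\theta]_j)\to0$ in probability for every $\theta\in\Theta$. If $M=O(n^j)$, no procedure consistently separates two quiet members of $[\theta]_j$.*

*Proof.* The differences $t(F,\theta)-t(F,\theta')$ are polynomials. By Hilbert's basis theorem, finitely many motifs with $\operatorname{cyc}(F)\le j$ define the relation $k(\theta,\theta')>j$. For these motifs, (1) and Lemma 1 show that the collection average of $n^{\operatorname{cyc}(F)-1}N_F$ converges in probability to $\lambda_\theta(F)$. Take a least squares fit over $\Theta$ and use compactness. The converse follows from Corollary 1. ∎

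### 4.3 Partitioning a collection

**Corollary 3.** *Let $\theta,\theta'$ be quiet, with index $2\le k<\infty$. Assign each network one of the two structures by an independent fair coin. For any $M$, any rule deciding whether two given networks have the same structure is correct with probability at most $\frac12+O(n^{(1-k)/2})$, even if $\theta$ and $\theta'$ are known.*

*Proof.* The other networks are independent of these two networks and their coins. The total variation distance between $P_\theta^n$ and $P_{\theta'}^n$ is at most $\mathcal H_n$. ∎

## 5 Discussion

Pooling eventually separates any two structures with different laws, but the number of networks required can be an arbitrarily high power of their size. The phenomenon is invisible when one of the models has $B=0$. Against such a model, a 4-cycle with trees attached detects every nonzero $B$, so the index is at most one.

Generic pairs of structures have index zero. The higher indices concern differences that remain after all tree statistics have been matched, as does the classical detection problem.

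Quietness cannot simply be dropped. Suppose that $\theta,\theta'$ are degree-regular with the same density, that $\theta$ is quiet, and that $\liminf n^{-1}\mathrm{KL}(\mathbb P'_1\|\mathbb P_1^0)>0$. The concentration argument of Lemma 3 shows that $\{d\mathbb P_1'/d\mathbb P_1^0>e^{cn}\}$ has probability tending to one under $\theta'$, for some $c>0$. Its probability is at most $e^{-cn}$ under $\mathbb P_1^0$, and hence $o(1)$ under $\theta$. One network then suffices, whatever the index.

We have not treated structures at the threshold, pairs that are both above it, zero entries in $\alpha$, or weighted edges. The leading constant without degree-regularity also remains open.

## A Motif counts and reduction to the revealed model

Throughout the appendices $n$ is large. The positive constants $c,C$ may change from line to line and do not depend on $n$.

The *excess* of a graph is $\operatorname{ex}(H)=e(H)-v(H)$. We use two facts.

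**(G1)** If $\operatorname{cyc}(F)=k$ and a subgraph $J$ has $i$ components, then $\operatorname{ex}(J)\le k-i$.

**(G2)** If $F$ is a $k$-skeleton with $k\ge2$ and $J$ is a proper subgraph, possibly empty, then each component of $J$ has fewer than $k$ independent cycles, and $\operatorname{ex}(J)\le k-2$.

Fact (G1) holds because the cycle space of $J$ lies in that of $F$. For (G2), suppose a proper connected subgraph had $k$ independent cycles. Contracting it would turn $F$ into a nontrivial tree, so $F$ would have a leaf. The bound on the excess follows, using (G1) when $i\ge2$.

**Lemma 1.** *For every structure and every motif, $\operatorname{Var}N_F=O(n^{1-\operatorname{cyc}(F)})$.*

*Proof.* Let $k=\operatorname{cyc}(F)$. Vertex-disjoint copies are independent. If two copies meet in a nonempty graph $J$, their union has excess $2(k-1)-\operatorname{ex}(J)\ge k-1$. A fixed graph $H$ has $O(n^{-\operatorname{ex}(H)})$ copies in expectation. ∎

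**Lower bounds in Theorem 1.** Choose $F$ with $\operatorname{cyc}(F)=k$ and different densities. For $k=0$, Chebyshev's inequality gives a consistent test, which proves part 1. For $k\ge1$, Cauchy–Schwarz gives
$$c\,n^{2-2k}\le(\mathbb E_\theta N_F-\mathbb E_{\theta'}N_F)^2\le2\mathcal H_n^2\,(\mathbb E_\theta N_F^2+\mathbb E_{\theta'}N_F^2)\le C\,\mathcal H_n^2\,n^{1-k}.$$

Now let $k\ge2$ and fix a finite family of $k$-skeletons. By (G2), the union of two distinct copies of its members has excess at least $k$. Hence the event that $X$ contains $F$ and no other member has probability $(\lambda_\theta(F)+o(1))n^{1-k}$. These events are disjoint. Applying data processing and enlarging the family gives $\liminf n^{k-1}\mathcal H_n^2\ge\Gamma$. ∎

For a graph $H$ whose vertices carry classes, draw their blocks $\sigma_v$ independently from the corresponding laws $\mu_g$, and put
$$u(H)=\mathsf E\prod_{vv'\in H}w(\sigma_v,\sigma_{v'}),\qquad b(H)=\mathsf E\prod_{vv'\in H}B(\sigma_v,\sigma_{v'}).$$
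Both are multiplicative over components, and $u(H)=\sum_{J\subseteq H}b(J)$, the sum being over edge subsets. We write $u',b'$ for the same quantities under $\theta'$. The next lemma uses the standard link between trees and colour refinement (Dvořák, 2010).

**Lemma 2.** *The kernel $B$ is centred in each variable within each class. In particular $b(H)=0$ if $H$ has a leaf. If $k=k(\theta,\theta')\ge1$, the classes of $\theta$ and $\theta'$ can be matched so that $\nu=\nu'$, $a=a'$, and $b(H)=b'(H)$ whenever every component of $H$ has fewer than $k$ independent cycles.*

*Proof.* View rooted tree densities as functions on the disjoint union of the row blocks of $\theta$ and $\theta'$, and likewise for columns. Gluing at the root shows that their linear span is an algebra with unit. It therefore consists of all functions that are constant on the classes of this disjoint union.

In particular, each class indicator is a combination of rooted trees, with the same coefficients in both structures. Attaching a new root shows that $x\mapsto\sum_{y\in h}\rho_y\alpha_{xy}$ is constant on classes. This and its column analogue give the centring.

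The density of a motif with prescribed vertex classes is a fixed combination of densities of motifs obtained by attaching trees. Attaching trees preserves $\operatorname{cyc}$, so these densities agree when $\operatorname{cyc}<k$. A single vertex gives $\nu=\nu'$, and a single edge gives $a=a'$. General motifs then give $u=u'$, and inclusion–exclusion gives $b=b'$. ∎

The remaining work is the following statement, proved in Appendix C.

**Proposition 1.** *Let $\theta,\theta'$ be quiet with index $1\le k<\infty$. Let $\bar{\mathcal H}_n^2$ be the squared Hellinger distance between their revealed models at $s=1$, along any sequence with $n_g/n\to\nu_g$. If $k=1$, then $\limsup\bar{\mathcal H}_n^2<2$. If $k\ge2$, then*
$$\limsup n^{k-1}\bar{\mathcal H}_n^2\le\sum_F\mathfrak m(F)\big(\sqrt{u(F)}-\sqrt{u'(F)}\big)^2<\infty.$$
*The sum is over $k$-skeletons whose vertices carry classes $g(v)$, and*
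$$\mathfrak m(F)=\frac1{\operatorname{aut}(F)}\prod_v\nu_{g(v)}\prod_{vv'\in F}a_{g(v)g(v')},$$
*where automorphisms preserve classes.*

**Upper bounds in Theorem 1.** By Lemma 2, the node classes have the same law under both structures. Revealing them can only increase the Hellinger distance. So $\mathcal H_n^2$ is at most the average of $\bar{\mathcal H}_n^2$ over the class counts.

Except with probability $e^{-cn^{1/3}}$, all counts are within $n^{2/3}$ of their means. Apply Proposition 1 to the worst such counts for each $n$. This proves part 2.

In the degree-regular case $\mathfrak m(F)u(F)=\lambda_\theta(F)$, so the upper bound is $\Gamma$. Positivity of $\Gamma$ follows from part 2. This proves part 3. ∎

**Proof of Property 2.** Fix $Q\ge2$ and distinct positive numbers $y_1,\dots,y_Q$. Put $z_i=\prod_{j\ne i}(y_i-y_j)^{-1}$. By Lagrange interpolation, $\sum_iz_iy_i^r$ is $0$ for $0\le r\le Q-2$ and $1$ for $r=Q-1$. Give the value $\operatorname{sign}(z_i)\sqrt{y_i}$ a probability proportional to $|z_i|/\sqrt{y_i}$. The first nonzero odd moment of this law has order $2Q-1$.

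Let $(f_1,\pi)$ and $(f_2,\rho)$ be the values and probabilities obtained for $Q_1$ and $Q_2$. Set
$$\alpha^\pm_{xy}=a\big(1\pm\epsilon f_1(x)f_2(y)\big).$$
Both structures are degree-regular. For small $\epsilon>0$ they are quiet by Property 1. Section 2.2 is of this form.

Here $b^\pm(J)$ equals $(\pm\epsilon)^{e(J)}$ times a product of moments, one per vertex, whose orders are the degrees. Suppose $J$ is connected and $b^+(J)\ne b^-(J)$. Then $J$ has no leaf and $e(J)$ is odd, so each side has a vertex of odd degree. These degrees are at least $2Q_1-1$ and $2Q_2-1$. Hence
$$\operatorname{cyc}(J)=1+\tfrac12\sum_v(\deg v-2)\ge Q_1+Q_2-2.$$

For equality, take one edge and attach $Q_1-1$ four-cycles to its row end and $Q_2-1$ to its column end. This skeleton $F$ has $b^+(F)=-b^-(F)\neq0$. By (G2), its proper subgraphs contribute equally to the two densities, so the densities differ. ∎

## B The posterior of a quiet structure

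We work in the revealed model. For a cell $e=vv'$, put $p_e=a_{g(v)g(v')}/n$, $B_e(\sigma)=B(\sigma_v,\sigma_{v'})$ and $w_e=1+B_e$. The symbol $\mathsf E$ averages over independent block assignments drawn from the prior. The likelihood ratio is
$$L_s=\frac{d\mathbb P_s}{d\mathbb P_s^0}=\mathsf E\,\ell_s(\sigma),\qquad \ell_s(\sigma)=\prod_e\Big(1+B_e(\sigma)\frac{X_e-sp_e}{1-sp_e}\Big).$$

Brackets $\langle\cdot\rangle_s$ average over independent posterior samples $\sigma^1,\sigma^2,\dots$. We write $\mathbb E$ and $\mathbb E^0$ for expectations under $\mathbb P_s$ and $\mathbb P^0_s$. Under $\mathbb P_s$ and given $X$, the true assignment $\sigma^*$ is distributed as one more posterior sample.

Let $\omega_m$ be the maximum over classes $g$ of the $\ell^1$ distance between $\mu_g^{\otimes m}$ and the empirical law of $(\sigma^1_v,\dots,\sigma^m_v)$ over the nodes of $g$. For $I\subseteq\{1,\dots,m\}$, put
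$$S_I=\sum_ep_e\prod_{i\in I}B_e(\sigma^i),\qquad S(\sigma^1,\sigma^2)=S_{\{1,2\}}.$$
Expanding cell by cell and using $1+x\le e^x$ gives, for bounded $s$,
$$\mathbb E^0\prod_{i=1}^m\ell_s(\sigma^i)\le C_m\exp\Big(s\sum_{|I|\ge2}S_I\Big).\tag{2}$$

The first lemma controls overlaps by tilting the posterior towards the truth. This is the Franz–Parisi device, used for spiked matrices by El Alaoui, Krzakala and Jordan (2020).

**Lemma 3.** *Let $\theta$ be quiet with constant $T$, and let $T'<T$. For every $m$ and $\delta>0$, there is $c>0$ such that $\mathbb E\langle\mathbf 1\{\omega_m>\delta\}\rangle_s\le e^{-cn}$ for all $s\le T'$.*

*Proof. Step 1: the event $S>\delta n$ is exponentially unlikely.* Obtain $X^s$ from $X^T$ by keeping each edge with probability $s/T$. The divergence between the two laws of the pair $(X^s,X^T)$ is still $o(n)$.

Under $\mathbb P^0$, a cell absent from $X^s$ is present in $X^T$ with probability $r_e=(T-s)p_e/(1-sp_e)$. Under $\mathbb P$ and given $\sigma^*$, this probability is $(T-s)p_ew_e(\sigma^*)+O(n^{-2})$. For small $\beta>0$, put $\eta=\beta/(T-s)$ and
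$$\Lambda(\sigma)=\prod_{e:X^s_e=0}\Big(1+\eta B_e(\sigma)\frac{X_e^T-r_e}{1-r_e}\Big).$$
Then $\mathbb E^0\mathsf E[\ell_s\Lambda]=1$. The entropy inequality $\mathbb E f\le\mathrm{KL}+\log\mathbb E^0e^f$ gives $\mathbb E\log\mathsf E[\ell_s\Lambda]\le o(n)$. Also, Taylor expansion gives, uniformly in $\sigma$,
$$\mathbb E[\log\Lambda(\sigma)\mid X^s,\sigma^*]\ge\beta S(\sigma,\sigma^*)-C\beta^2n-C(1+|X^s|/n),$$
where $|X^s|$ is the number of edges.

Let $\Phi=\log\mathsf E[\ell_s(\sigma)e^{\beta S(\sigma,\sigma^*)}]$. By Jensen's inequality, $\log\mathsf E[\ell_s\Lambda]-\Phi$ is at least the average of $\log\Lambda-\beta S$ under the measure with weights $\ell_se^{\beta S}$. This measure depends only on $(X^s,\sigma^*)$. Therefore
$$\mathbb E\Phi\le C\beta^2n+o(n).$$

Changing one cell changes $\Phi$ by at most $C$. Given $\sigma^*$, the cells are independent with total variance $O(n)$. Changing one coordinate of $\sigma^*$ changes $\mathbb E[\Phi\mid\sigma^*]$ by at most $C$, since it changes $S$ by $O(1)$ and alters $O(1)$ cells on average. The inequalities of Freedman and McDiarmid thus make deviations of $\Phi$ of order $n$ exponentially unlikely.

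For $\beta$ small in terms of $\delta$, we get $\Phi\le\beta\delta n/2$ with probability $1-e^{-cn}$. Moreover $\mathbb P_s(L_s<x)\le x$ for every $x>0$. Hence, with probability $1-e^{-cn}$,
$$\langle\mathbf 1\{S(\sigma,\sigma^*)>\delta n\}\rangle_s\le e^{\Phi-\beta\delta n}/L_s\le e^{-\beta\delta n/4}.$$

*Step 2: $m=2$.* Split according to whether $L_s<e^{-\delta'n}$, and use (2):
$$\mathbb E\langle\mathbf 1\{\omega_2>\delta,\ S\le\delta'n\}\rangle_s\le e^{-\delta'n}+Ce^{(1+T)\delta'n}\,\mathsf E\mathbf 1\{\omega_2>\delta\}.$$
By Hoeffding's inequality, this is exponentially small when $\delta'$ is small. Step 1 handles $S>\delta'n$.

*Step 3: general $m$.* It suffices to control finitely many averages
$$R=\frac1{n_g}\sum_{v\in g}\prod_{i=1}^mf_i(\sigma_v^i),$$
where $|f_i|\le1$ and one factor, say $f_1$, is centred. Put $R_2=n_g^{-1}\sum_{v\in g}f_1(\sigma^1_v)f_1(\sigma^2_v)$, so that $|R_2|\le\min(1,\omega_2)$. Averaging over $v_1,\dots,v_{2j}\in g$,
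$$\langle R^{2j}\rangle_s\le\operatorname{avg}\big|\langle f_1(\sigma_{v_1})\cdots f_1(\sigma_{v_{2j}})\rangle_s\big|\le\langle R_2^{2j}\rangle_s^{1/2}.$$
Step 2 at level $\delta^2/2$ and Markov's inequality give
$$\mathbb E\langle\mathbf 1\{|R|>\delta\}\rangle_s\le2^{-j}+\delta^{-2j}e^{-cn/2}.$$
Take $j=\lfloor c'n\rfloor$ with $c'$ small. ∎

The next proof is the Kesten–Stigum second moment calculation with rare revealed labels, as in robust reconstruction (Janson and Mossel, 2004).

**Lemma 4.** *A quiet structure has $\kappa<1$.*

*Proof.* Suppose $\kappa\ge1$. Fix $s\in(1,T)$ and put $\lambda=s\kappa>1$. Reveal each node's block independently with probability $\eta$, and let $U$ be the set of these nodes.

Neighbourhoods of fixed depth converge in total variation to those of a branching process. In this process, a node of block $x\in g$ has a Poisson number of children of block $y\in h$, with mean $sa_{gh}\nu_h\mu_h(y)w(x,y)$. Here $a$, $w$ and $B$ are extended symmetrically to both sides.

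For $x\in g$, put $\chi_x=\mathbf 1_x/\mu_g(x)-1\in V_g$. Under $\mu_g$, this vector has mean zero and identity covariance. On the tree, define
$$f_v^0=\mathbf 1\{v\in U\}\chi_{\sigma^*_v},\qquad f_v^{j+1}=\sum_{v'\text{ child of }v}B_{g(v)g(v')}f^j_{v'}.$$
On families of matrices, define $(\mathcal KA)_g=s\sum_ha_{gh}\nu_hB_{gh}A_hB_{gh}^\top$. Let $\Sigma^j_g=\mathbb E f_v^j(f_v^j)^\top$ for a root $v$ of class $g$. Induction and the compound Poisson variance formula give
$$\mathbb E[f_v^j\mid\sigma^*_v=x]=A_g^j\chi_x,\qquad A^j=\eta\mathcal K^j\mathrm{Id},\qquad\Sigma^{j+1}=\mathcal K\Sigma^j+A^{j+1}(A^{j+1})^\top,$$
with $\Sigma^0=\eta\,\mathrm{Id}$.

For the $\nu$-weighted Hilbert–Schmidt product, $\mathcal K$ is self-adjoint with norm $\lambda$. Each $\mathcal K^j$ is a sum of maps $A\mapsto DAD^\top$, so $\|\mathcal K^jA\|_{\rm op}\le\|A\|_{\rm op}\|\mathcal K^j\mathrm{Id}\|_{\rm op}$. Hence $\|\mathcal K^j\mathrm{Id}\|\asymp\lambda^j$. Choose $j$ with $1\le\eta\lambda^j\le\lambda$. Then, uniformly in $\eta$,
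$$\|A^j\|\ge c,\qquad\|\Sigma^j\|\le C\Big(\eta\lambda^j+\sum_{i\le j}\lambda^{j-i}\eta^2\lambda^{2i}\Big)\le C.$$

The vector $f_v^j$ is observable and $A_g^j=\mathbb Ef_v^j\chi_{\sigma_v^*}^\top$. Cauchy–Schwarz on the tree and local convergence give a class $g$ such that, for $v\in g$,
$$\liminf_n\mathbb E\big\|\mathbb E[\chi_{\sigma^*_v}\mid X,U,\sigma_U^*]\big\|^2\ge c_0,$$
where $c_0>0$ does not depend on $\eta$. Averaging over $v\in g$ bounds this expectation by $C\,\mathbb E\langle\omega_2(\sigma,\sigma^*)\mid\sigma_U=\sigma^*_U\rangle_s$.

Fix $\delta$ with $C\delta<c_0$. With probability tending to one, Lemma 3 gives $\langle\mathbf 1\{\omega_2(\sigma,\sigma^*)>\delta\}\rangle_s\le e^{-cn}$. With $q=\max(Q_1,Q_2)$, we also have $\langle\mathbf 1\{\sigma_U=\sigma_U^*\}\rangle_s\ge q^{-|U|}/n$ with probability at least $1-1/n$. For small $\eta$, the ratio of these two quantities tends to zero. The limit inferior above is then at most $C\delta$, a contradiction. ∎

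**Lemma 5.** *Suppose $(1+\varepsilon)\kappa<1$ with $\varepsilon>0$. For every $m\ge2$ there is $\delta_m>0$ such that*
$$\mathsf E\Big[\mathbf 1\{\omega_m\le\delta_m\}\exp\Big((1+\varepsilon)\sum_{|I|\ge2}|S_I|\Big)\Big]\le C_m.$$

It is essential that $\varepsilon$ does not depend on $m$.

*Proof.* We first show that $\|K_r\|\le\kappa$ for $r\ge2$. The trace of $(K_rK_r^\top)^j$ is a positively weighted sum, over closed walks on the classes, of $(\operatorname{tr}D)^r$. Here $D$ is the product of the operators $B_{gh}$ along the walk. Each $B_{gh}$ is the restriction of a Markov operator, so it is a contraction, and $|\operatorname{tr}D|\le q=\max(Q_1,Q_2)$. Thus $\operatorname{tr}(K_rK_r^\top)^j\le q^{r-2}\operatorname{tr}(K_2K_2^\top)^j$. Take $2j$-th roots and let $j\to\infty$.

Write the density of the empirical law in class $g$, relative to $\mu_g^{\otimes m}$, as $1+\phi_g$. Decompose $\phi_g=\sum_{I\neq\emptyset}\phi_{g,I}$ orthogonally, with $\phi_{g,I}\in V_g^{\otimes I}$. Since $B$ is centred,
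$$S_I=\sum_{g,h}\frac{a_{gh}n_gn_h}{n}\big(\phi_{g,I},B_{gh}^{\otimes I}\phi_{h,I}\big),$$
where $g$ runs over row classes and $h$ over column classes. Hence, with the last sum running over all classes,
$$\sum_{|I|\ge2}|S_I|\le\frac{\kappa+o(1)}2\sum_gn_g\|\phi_g\|^2.\tag{3}$$

Let $\mathrm{KL}_g$ be the divergence of the empirical law from $\mu_g^{\otimes m}$. On $\{\omega_m\le\delta\}$, we have $\|\phi_g\|^2/2\le(1+C_m\delta)\mathrm{KL}_g$ for small $\delta$. Finally, Agrawal (2020, Theorem I.3) proves that the empirical law of $N$ independent samples on $r$ symbols satisfies
$$\mathsf Ee^{xN\,\mathrm{KL}}\le(1-x)^{-(r-1)}\qquad(0\le x<1).\tag{4}$$
The classes are independent, so the lemma follows. ∎

**Proof of Property 1.** The second claim is Lemma 4. For the first, choose $T>1$ with $T\kappa<\mu_{\min}^2$. For $m=2$, Pinsker's inequality gives $\|\phi_g\|^2/2\le\mathrm{KL}_g/\mu_{\min}^2$. Then (2), (3) and (4) give $\mathbb E^0L_T^2\le C$, so the divergence is bounded. ∎

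The next lemma is the key estimate. It follows the likelihood ratio as a martingale in the density, as Comets and Neveu (1995) did in the temperature of a spin glass.

**Lemma 6 (lower tail).** *If $\theta$ is quiet, then for every $r>0$,*
$$\mathbb P_1^0(L_1\le e^{-t})\le C_re^{-rt/2}\qquad(0\le t\le\sqrt n).$$

*Proof.* Couple the laws $\mathbb P^0_s$, $s\in[0,1]$, by letting each absent cell appear at rate $\lambda_e=p_e/(1-sp_e)$. When $e$ appears, $L_s$ is multiplied by $1+x_e$, where
$$x_e=\Big\langle\frac{B_e}{1-sp_ew_e}\Big\rangle_s=\langle B_e\rangle_s+O(1/n),\qquad c\le1+x_e\le C.$$
Between jumps, $\frac d{ds}\log L_s=-\sum_{e\text{ absent}}\lambda_ex_e$. Therefore
$$N_s=L_s^{-r}\exp\Big(-\int_0^s\sum_{e\text{ absent}}\lambda_e\big[(1+x_e)^{-r}-1+rx_e\big]\Big)$$
is a positive martingale of mean one. The integrand is at most $A(Y_s+1)$, where $A$ is a constant depending on $r$ and
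$$Y_s=\sum_ep_e\langle B_e\rangle_s^2=\langle S\rangle_s\in[0,Cn].$$

We bound $Y_s$ using $m$ posterior samples. By Lemma 4, we can fix $\varepsilon$ as in Lemma 5. Put $z=\varepsilon\binom m2$, and let $\mathcal G_s$ be the event $\langle\mathbf 1\{\omega_m>\delta_m\}\rangle_s\le1/n$. On $\mathcal G_s$, conditioning the samples on $\omega_m\le\delta_m$ changes the mean of each $S_{\{i,j\}}$ by $O(1)$. Jensen's inequality then gives
$$\Big\langle\mathbf 1\{\omega_m\le\delta_m\}\exp\Big(\varepsilon\sum_{i<j}S_{\{i,j\}}\Big)\Big\rangle_s\ge c_me^{zY_s}\quad\text{on }\mathcal G_s.$$
Multiply by $L_s^m$ and apply (2) and Lemma 5. This gives $\mathbb E^0[L_s^me^{zY_s}\mathbf 1_{\mathcal G_s}]\le C_m$.

Put $\bar Y=\int_0^1Y_s\mathbf 1\{\mathcal G_s,\ L_s>e^{-t}\}\,ds$. Jensen's inequality in $s$ yields $\mathbb E^0e^{z\bar Y}\le1+C_me^{mt}$. Since $z$ is quadratic in $m$, we can choose $m$ so large that
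$$\mathbb P^0(A\bar Y>rt/2)\le(1+C_me^{mt})\,e^{-zrt/(2A)}\le Ce^{-rt/2}.$$

By Lemma 3, $\mathbb P^0(\mathcal G_s^c,\ L_s>e^{-t})\le e^t\,\mathbb P_s(\mathcal G_s^c)\le e^{-cn}$. So the same integral over $\mathcal G_s^c$ is at most 1, except with probability $e^{-cn}$.

Let $\tau$ be the first time at which $L_s\le e^{-t}$. Outside the two exceptional events, $\tau\le1$ implies $N_\tau\ge e^{rt/2-2A}$. The maximal inequality for $N$ completes the proof. ∎

## C Proof of Proposition 1

Fix $s=1$ and drop it from the notation. Norms are those of $L^2(\mathbb P^0)$. By Lemma 2, the two structures have the same $\mathbb P^0$, so $\bar{\mathcal H}_n=\|\sqrt L-\sqrt{L'}\|$. We write $O(n^{-\infty})$ for a term smaller than every power of $1/n$.

If $k=1$, Lemma 6 gives a fixed $t$ such that $\min(L,L')>e^{-t}$ with $\mathbb P^0$-probability at least $1/2$. The affinity is then at least $e^{-t}/2$, as required. From now on $k\ge2$.

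### C.1 Polynomial approximation

We use the low-degree expansion of Hopkins and Steurer (2017). Its relation to second moments restricted to small overlaps is in the spirit of Bandeira et al. (2022).

Put $\xi_e=(X_e-p_e)/(1-p_e)$ and $\tilde p_e=p_e/(1-p_e)$. For a set of cells $H$, viewed as a graph without isolated vertices, write $\xi_H$ and $\tilde p^H$ for the products over $H$. The $\xi_H$ are orthogonal, $\|\xi_H\|^2=\tilde p^H$, and
$$L=\sum_Hb(H)\xi_H.$$
Let $D=\lceil(\log n)^2\rceil$, and let $L_{\le D}$ be the part of this sum with $e(H)\le D$.

**Lemma 7.** *Let $\theta$ be quiet.*

1. *There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le e^{-cn}$ and $\|L\mathbf 1_{\mathcal G}-L_{\le D}\|=O(n^{-\infty})$.*
2. *There is $\varrho<1$ such that, for every integer $r\ge0$ and all $j\le D$,*
$$\sum_{e(H)=j,\ \operatorname{ex}(H)\ge r}\tilde p^Hb(H)^2\le C_r\varrho^jn^{-r}.$$

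*Proof.* Let $\psi_j$ be the coefficient of $z^j$ in $\prod_e(1+z\tilde p_eB_e(\sigma^1)B_e(\sigma^2))$. Then
$$\mathsf E\psi_j=\sum_{e(H)=j}\tilde p^Hb(H)^2,\qquad\sum_j\psi_j=\mathbb E^0\ell(\sigma^1)\ell(\sigma^2).$$
Fix $\varepsilon$ as in Lemma 5. Cauchy's estimate on $|z|=1+\varepsilon$ gives $|\psi_j|\le C(1+\varepsilon)^{-j}e^{(1+\varepsilon)|S|}$. Also $|\psi_j|\le(Cn)^j$. Put $\mathcal N=\{\omega_2\le\delta_2\}$. Lemma 5 and Hoeffding's inequality give
$$\mathsf E[|\psi_j|\mathbf 1_{\mathcal N}]\le C(1+\varepsilon)^{-j},\qquad\mathsf E[|\psi_j|\mathbf 1_{\mathcal N^c}]\le(Cn)^je^{-cn}.\tag{5}$$

For part 1, take $\mathcal G=\{\langle\mathbf 1_{\mathcal N^c}\rangle\le e^{-cn}\}$ with $c$ small. Lemma 3 bounds $\mathbb P(\mathcal G^c)$. By (5),
$$\|L\mathbf 1_{\mathcal G}\|^2\le(1-e^{-cn})^{-1}\,\mathsf E\Big[\mathbf 1_{\mathcal N}\sum_j\psi_j\Big]=\|L_{\le D}\|^2+O(n^{-\infty}).$$
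Since $|L_{\le D}|\le(Cn^2)^D$ pointwise,
$$\mathbb E^0[L\mathbf 1_{\mathcal G}L_{\le D}]=\|L_{\le D}\|^2-\mathbb E[L_{\le D}\mathbf 1_{\mathcal G^c}]=\|L_{\le D}\|^2+O(n^{-\infty}).$$
Expanding the square proves part 1.

For part 2, we compare with a much smaller network. By (5), $\mathsf E\psi_j\le C(1+\varepsilon)^{-j}$ whenever $j\le\sqrt n$. Apply this at size $N=j^2+N_0$, with class counts $N_g=\lceil\nu_gN\rceil$ and $N_0$ a large constant.

Only leafless graphs contribute, and they have at most $j$ vertices. An isomorphism type with $v_g$ vertices in class $g$ has $\prod_g(n_g)_{v_g}/\operatorname{aut}(H)$ copies, where $(x)_v$ is the falling factorial. Fix $\eta>0$. For large $n$ and $N_0$,
$$(n_g)_{v_g}\le((1+\eta)\nu_gn)^{v_g},\qquad(N_g)_{v_g}\ge((1-\eta)\nu_gN)^{v_g}.$$
So the contribution of a type at size $n$ is at most
$$C\Big(\frac{1+\eta}{1-\eta}\Big)^j\Big(\frac Nn\Big)^{\operatorname{ex}(H)}$$
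times its contribution at size $N$. Sum over the types with excess at least $r$, using $N\le n$. Choose $\eta$ with $(1+\eta)/(1-\eta)<1+\varepsilon$, and absorb $N^r$ into the exponential decay. ∎

Put $\Delta=L_{\le D}-L'_{\le D}$. By Lemma 2, if $b(H)\ne b'(H)$, then $H$ is leafless and has a component with at least $k$ independent cycles. Leafless components have nonnegative excess, so $\operatorname{ex}(H)\ge k-1$. Lemma 7 therefore gives $\|\Delta\|^2\le Cn^{1-k}$.

For $x,y\ge0$ and $\eta>0$,
$$(\sqrt x-\sqrt y)^2\le n^\eta(x-y)^2+\mathbf 1\{x<n^{-\eta}\}.$$
Apply this to $x=L\mathbf 1_{\mathcal G}$ and $y=L'\mathbf 1_{\mathcal G'}$. By Lemma 6,
$$\mathbb P^0(x<n^{-\eta})\le\mathbb P^0(L<n^{-\eta})+n^\eta\,\mathbb P(\mathcal G^c)=O(n^{-\infty}).$$
Also $\|\sqrt L-\sqrt x\|^2=\mathbb P(\mathcal G^c)$, and likewise for $L'$. Hence, for every fixed $\eta>0$ and every event $\mathcal E$,
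$$\|(\sqrt L-\sqrt{L'})\mathbf 1_{\mathcal E}\|\le n^{\eta/2}\|\Delta\mathbf 1_{\mathcal E}\|+O(n^{-\infty}).\tag{6}$$
In particular $\bar{\mathcal H}_n^2\le n^{1-k+o(1)}$. It remains to remove the factor $n^{o(1)}$.

Let $d=\lfloor\zeta\log n\rfloor$, where $\zeta>0$ is small. The constants $C$ in the factors $C^d$ below do not depend on $\zeta$. Let $\mathcal A$ be the event that $X$ contains a $k$-skeleton with at most $d$ edges.

### C.2 Networks without a small skeleton

Remove from $\Delta$ the terms with $e(H)>d$ or $\operatorname{ex}(H)\ge k$. By Lemma 7, their squared norm is at most $C(\varrho^dn^{1-k}+n^{-k})\le n^{1-k-c}$. Call the remainder $\Delta_0$. Each of its terms is indexed by a vertex-disjoint union $H=F\cup G$, where $F$ is a $k$-skeleton and $G$ is a disjoint union of cycles.

On $\mathcal A^c$, we have $\prod_{e\in F}(\xi_e+\tilde p_e)=\prod_{e\in F}X_e/(1-p_e)=0$. Thus
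$$\xi_H=-\sum_{J\subsetneq F}\tilde p^{F\setminus J}\xi_{J\cup G}\qquad\text{on }\mathcal A^c.$$
Fix an isomorphism type of $H$ and an edge subset $J$. Its contribution to $\Delta_0$ on $\mathcal A^c$ is $b'(H)-b(H)$ times
$$R_{H,J}=\frac{\tilde p^{F\setminus J}}{\operatorname{aut}(H)}\sum_{\varphi}\xi_{\varphi(J\cup G)},$$
where $\varphi$ runs over the class-preserving injections of the vertices of $H$ into the nodes.

Each injection of $J\cup G$ has at most $(Cn)^{v(F)-v(J)}$ extensions. By orthogonality, the sum over injections of $J\cup G$ has squared norm at most $C^d\operatorname{aut}(J\cup G)\,n^{-\operatorname{ex}(J)}$. Therefore
$$\|R_{H,J}\|^2\le C^d\,\frac{\operatorname{aut}(J\cup G)}{\operatorname{aut}(H)^2}\,n^{\operatorname{ex}(J)-2(k-1)}.$$

All degrees in $H$ are at most $2k$. If $J$ has $i$ components, it thus has at most $d^i(2k)^d$ embeddings in $J\cup G$. An automorphism of $J\cup G$ is determined by its restriction to $J$, up to an automorphism of $G$. So
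$$\operatorname{aut}(J\cup G)\le d^i(2k)^d\operatorname{aut}(H).$$
By (G1) and (G2), $\operatorname{ex}(J)\le\min(k-2,k-i)$, which gives $d^in^{\operatorname{ex}(J)}\le d^2n^{k-2}$. Hence $\|R_{H,J}\|^2\le C^dn^{-k}$.

A skeleton is a tree with $k$ extra edges, so there are at most $C^d$ pairs $(H,J)$. Their coefficients are at most $C^d$ in absolute value. Thus $\|\Delta_0\mathbf 1_{\mathcal A^c}\|^2\le C^dn^{-k}\le n^{1/2-k}$ for small $\zeta$. Taking $\eta$ small in (6), we obtain
$$\|(\sqrt L-\sqrt{L'})\mathbf 1_{\mathcal A^c}\|^2=o(n^{1-k}).\tag{7}$$

### C.3 Networks with a small skeleton

Fix a type $F$ of $k$-skeleton with vertex classes and $e(F)\le d$. Let $\hat F$ be a uniformly chosen copy of $F$ in the complete bipartite graph, independent of $X$. Let $\mathfrak m_n(F)$ be $n^{k-1}\tilde p^F$ times the number of such copies. Then $\mathfrak m_n(F)\le C^d$, and $\mathfrak m_n(F)\to\mathfrak m(F)$ for fixed $F$.

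If $X$ contains no cell of $\hat F$, adding these cells multiplies $\mathbb P^0(X)$ by $\tilde p^F$. It multiplies $L$ by
$$y=\Big\langle\prod_{e\in\hat F}\frac{w_e(1-p_e)}{1-p_ew_e}\Big\rangle=(1+O(d/n))\langle w_{\hat F}\rangle,\qquad w_{\hat F}=\prod_{e\in\hat F}w_e.$$
A union bound over copies gives
$$n^{k-1}\|(\sqrt L-\sqrt{L'})\mathbf 1_{\mathcal A}\|^2\le\sum_{e(F)\le d}\mathfrak m_n(F)\,\|\sqrt{Ly}-\sqrt{L'y'}\|^2,\tag{8}$$
where the norm on the right also averages over $\hat F$.

We show that $y$ is close to $u(F)$. Fix $\sigma^1$ and $\sigma^2$. The pairs $(\sigma^1_v,\sigma^2_v)$ at the vertices of $\hat F$ are within total variation distance $d\omega_2+Cd^2/n$ of independent draws from the laws $\mu_g^{\otimes2}$. For independent draws, $(w_{\hat F}(\sigma^1)-u(F))(w_{\hat F}(\sigma^2)-u(F))$ has mean zero. Hence
$$\operatorname{avg}_{\hat F}\big(\langle w_{\hat F}\rangle-u(F)\big)^2\le C^d\big(\langle\omega_2\rangle+1/n\big).$$
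Lemma 3, Cauchy–Schwarz and (2) give
$$\mathbb E\langle\omega_2\rangle\le e^{-cn}+\big(\mathbb E^0L^2\langle\omega_2^2\mathbf 1_{\mathcal N}\rangle\big)^{1/2}\le e^{-cn}+C\big(\mathsf E[\omega_2^2e^{S}\mathbf 1_{\mathcal N}]\big)^{1/2}\le Cn^{-1/2},$$
where the last step uses Hölder's inequality and Lemma 5. Therefore
$$\|\sqrt{Ly}-\sqrt{Lu(F)}\|^2\le\mathbb E|y-u(F)|\le C^dn^{-1/4}.$$

The same holds for $\theta'$. By (6), $\|\sqrt L-\sqrt{L'}\|\le n^{-1/4}$. The triangle inequality now gives
$$\|\sqrt{Ly}-\sqrt{L'y'}\|\le\big|\sqrt{u(F)}-\sqrt{u'(F)}\big|+C^dn^{-1/8}.$$
For small $\zeta$, the right side of (8) is thus at most
$$\sum_{e(F)\le d}\mathfrak m_n(F)\big(\sqrt{u(F)}-\sqrt{u'(F)}\big)^2+o(1).\tag{9}$$

It remains to pass to the limit. A spanning tree of $F$ has $u=1$, so $u(F)\ge(\min w)^k$. By (G2) and Lemma 2, $u(F)-u'(F)=b(F)-b'(F)$. Hence
$$\big(\sqrt{u(F)}-\sqrt{u'(F)}\big)^2\le C\big(b(F)^2+b'(F)^2\big).$$
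By Lemma 7 with $r=k-1$, the terms of (9) with $e(F)=j$ sum to at most $C\varrho^j$, uniformly in $n$. By dominated convergence, (9) tends to the series in Proposition 1, and this series is finite. Together with (7), this proves Proposition 1 and completes the proof of Theorem 1. ∎
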